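\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rev}{\mathsf{R}}
\newcommand{\J}{\mathsf{J}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Eig}{\mathsf{Eig}}
\newcommand{\Fac}{\mathrm{Fac}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{Cheap Subgradients for Circuits with Matrix Factorisations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Kakade and Lee proved that a Clarke subgradient of a qualified piecewise polynomial program costs only a constant factor more than its value, and conjectured that this remains true when the program may call linear algebra routines. In this paper we prove the conjecture for the symmetric eigendecomposition, the singular value decomposition and the QR decomposition. The factors may be passed to further nonsmooth operations and factorisations, as long as each subroutine is locally Lipschitz in the matrices it factorises and in its other inputs. Working in exact arithmetic, our algorithm returns a limit of true gradients with probability one at every input, including those with repeated eigenvalues or deficient rank. We obtain it by reading the program over the ring of dual numbers, and adjoining the eigensolver as a generator with a suitably chosen reverse derivative. Finally, we discuss spectral and low-rank layers, and show that no backward rule of the usual kind can be correct for an eigensolver.
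\end{abstract}

\section{Introduction}

Reverse-mode automatic differentiation computes the gradient of a smooth program for a constant multiple of the cost of running it~\cite{bs}. Machine learning models are often not smooth, and at a kink the chain rule can return a vector unrelated to the function being computed. Kakade and Lee~\cite{kl} repaired this for programs whose subroutines are locally Lipschitz, piecewise polynomial, and subject to a constraint qualification. At every input, their randomised algorithm returns an element of the Clarke subdifferential, with an overhead of at most six. They call this a \emph{cheap subgradient principle}.

However, their model leaves out matrix factorisations, which are common in spectral layers and low-rank methods~\cite{svt,spdnet,ionescu,shtoff}. In~\cite[Section 4]{kl} they conjecture that the principle survives when the model is extended with such routines. There are two obstacles. First, eigenvalues are not assembled from finitely many smooth pieces: the top eigenvalue of $\left(\begin{smallmatrix}a&b\\ b&-a\end{smallmatrix}\right)$ is $\sqrt{a^2+b^2}$, which has a whole circle of limiting gradients at the origin. Second, eigenvectors are neither unique nor continuous where eigenvalues meet, and the standard backward rule~\cite{giles,ionescu,seeger} divides by zero there.

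The general methods known to us give up either cost or correctness. Lexicographic differentiation~\cite{khan,nesterov} is exact, and has been worked out for eigenvalues~\cite{stech}, but its overhead grows with the number of inputs. Conservative gradients are cheap~\cite{bbpp,bp}, but need not be subgradients at the given point. Plain backpropagation does return subgradients for networks with bias parameters~\cite{lpa}, under the assumption that activations act pointwise. Generalised derivatives of a single spectral function or operator are well understood~\cite{ding,lewis}, but they do not compose, since Clarke's chain rule is only an inclusion. Lastly, one can regularise or drop the singular terms of the backward rule~\cite{kasim,liao,wang}. We will see that no modification of this kind can be exact.

Our main contribution is a proof of the conjecture (Theorem~\ref{thm:main}). It is stated informally in~\cite{kl}, and we read it as follows. Arithmetic is exact, and a symmetric eigendecomposition, SVD or QR decomposition of an $m\times n$ matrix, $m\ge n$, costs $mn^2$. A subroutine may factorise some of its inputs and then run any circuit on the factors, including one which factorises again. As in~\cite{kl}, each subroutine must compute a locally Lipschitz function. We assume nothing about multiplicities, ranks, or the way a solver breaks ties. The overhead is an absolute constant, independent of all dimensions and of the depth of nesting.

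Our approach takes two ideas from the work of Wilson and Zanasi on polynomial circuits~\cite{wz}, which is set in reverse derivative categories~\cite{rdc}. The first is their extension theorem. An operation as discontinuous as a comparator may be adjoined with a reverse derivative of our choosing, and the laws we need are then checked on that generator alone. We adjoin an eigensolver in this way, replacing their axioms by a chain rule along curves. The second idea is to keep a circuit fixed and change its arithmetic. We pass to the dual numbers, where all three factorisations still exist. This yields a discontinuous program for the directional derivative, which we differentiate with respect to a random direction. Differentiating a directional derivative goes back to Nesterov~\cite{nesterov}, and the random direction is from~\cite{kl}.

\paragraph{Synopsis}
Section~\ref{sec:sound} introduces sound reverse derivatives and relates them to subgradients. In Section~\ref{sec:extension} we prove an extension theorem for soundness and apply it to the eigensolver. We define matrix circuits in Section~\ref{sec:circuits}, and prove their cheap subgradient principle in Section~\ref{sec:main}. Section~\ref{sec:cases} contains case studies from machine learning.

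\section{Subgradients and Sound Reverse Derivatives}
\label{sec:sound}

We begin by recalling what is to be computed. Norms are Euclidean, and for matrices this means the Frobenius norm.

\begin{definition}
Let $f:\Omega\to\RR^\ell$ be locally Lipschitz on an open set $\Omega\subseteq\RR^d$. A \textbf{limiting Jacobian} of $f$ at $x$ is a limit of Jacobians $Df(x_k)$ at points of differentiability $x_k\to x$. For $\ell=1$, the \textbf{Clarke subdifferential} $\partial f(x)$ is the convex hull of the limiting gradients~\cite{clarke}. The \textbf{directional derivative} is
\[ f'(x;v):=\lim_{t\downarrow0}\frac{f(x+tv)-f(x)}{t}. \]
\end{definition}

All our sets and maps will be \emph{definable}, meaning that they are described by first-order formulas in $+$, $\times$, $<$, $\exp$ and real constants. Semialgebraic maps are definable, as are composites, limits and derivatives of definable maps. By a \emph{definable curve} we mean any definable map on an open interval, continuous or not. This structure is o-minimal~\cite{wilkie}, and we use the following standard consequences~\cite{vdd}.
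\begin{description}
\item[(O1)] A definable subset of $\RR$ is a finite union of points and intervals. A definable curve is $C^1$ outside a finite set, and has one-sided limits if it is bounded.
\item[(O2)] A definable family of nonempty sets has a definable selection.
\item[(O3)] A definable set is a finite union of cells, and so is measurable. The nonempty fibres of a cell over its initial coordinates are cells. On a cell of measure zero, some projection which forgets one coordinate is injective.
\end{description}
By (O1), $f'(x;v)$ always exists when $f$ is definable and locally Lipschitz. It is definable, and Lipschitz in $v$.

We can now state the law that our reverse derivatives must obey.

\begin{definition}
\label{def:sound}
Let $\psi:A\to\RR^\ell$ be a definable map on $A\subseteq\RR^d$. A \textbf{formal Jacobian} for $\psi$ is a definable map $\J:A\to\RR^{\ell\times d}$, and its \textbf{reverse derivative} is $\Rev(x,w):=\J(x)^\top w$. We call these \textbf{sound} if every definable curve $c$ in $A$ satisfies
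\[ (\psi\circ c)'(t)=\J(c(t))\,c'(t)\qquad\text{for all but finitely many }t. \]
\end{definition}

\begin{remark}
The set $A$ need not be open, nor $\psi$ continuous. For instance, $\J=0$ is sound for the sign function. Soundness is the chain rule of conservative fields~\cite{bp} with continuity dropped, and is close to the intensional derivatives of~\cite{lyry}.
\end{remark}

A sound Jacobian for $f$ says nothing about a particular point $x$. A sound Jacobian for $f'(x;\cdot)$ does.

\begin{theorem}
\label{thm:limit}
Let $f:\Omega\to\RR^\ell$ be definable and locally Lipschitz, let $x\in\Omega$, and let $\J$ be sound for $\psi:=f'(x;\cdot)$. Then for almost every $v\in\RR^d$, the map $f$ is differentiable at $x+tv$ for all small $t>0$, and
\[ \J(v)=\lim_{t\downarrow0}Df(x+tv). \]
\end{theorem}

\begin{proof}
We show that both sides are the weak derivative of $\psi$. On each line parallel to the $i$th axis, soundness gives $\partial_i\psi=\J e_i$ outside a finite set. By (O3) and Fubini's theorem, this equation holds almost everywhere. Since $\psi$ is Lipschitz, $\J$ is its weak derivative.

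By the theorems of Rademacher and Fubini, for almost every $v$ the map $f$ is differentiable at $x+tv$ for almost all small $t>0$. The set of such $t$ is definable, so it contains an interval $(0,\delta)$. The Jacobians are bounded near $x$, so $L(v):=\lim_{t\downarrow0}Df(x+tv)$ exists by (O1).

Now put $\psi_k(v):=k\,(f(x+v/k)-f(x))$. On any ball, for large $k$, these maps are uniformly bounded and uniformly Lipschitz. They converge pointwise to $\psi$, and $D\psi_k(v)=Df(x+v/k)$ converges to $L(v)$ almost everywhere. By dominated convergence, $L$ is also the weak derivative of $\psi$. \qed
\end{proof}

\section{Reverse Derivatives and the Eigensolver}
\label{sec:extension}

To apply Theorem~\ref{thm:limit}, we need a language which is rich enough to compute directional derivatives and in which every program has a sound reverse derivative. We present it by generators.

\begin{definition}
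The \textbf{scalar gates} are the real constants, $+$, $-$, $\times$, division, square root, $\exp$ and $\log$. Each is restricted to the open set where it is smooth, has its usual Jacobian, and costs $1$. The \textbf{wiring} maps are identity, swap, copy and discard, with their usual Jacobians and no cost.

Let $\Sigma$ be a set of further definable maps, each with a formal Jacobian and a cost no smaller than its number of inputs or of outputs. \textbf{$\Sigma$-programs} are built from scalar gates, wiring and $\Sigma$ by three constructors:
\begin{itemize}
\item composition, with $\J[\psi\,;\chi](x):=\J[\chi](\psi(x))\,\J[\psi](x)$;
\item tensor product, with $\J[\psi\otimes\chi](x,y):=\diag(\J[\psi](x),\J[\chi](y))$;
\item branching, which runs one of $\psi_-,\psi_0,\psi_+$ according to the sign of the first input, and takes the Jacobian of that branch.
\end{itemize}
A program is defined at $x$ when every generator it executes is defined. The cost of the run is the total cost of these generators, plus $1$ for each test.
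\end{definition}

Programs and their Jacobians are definable. The next result follows the pattern of the extension theorem of~\cite{wz}.

\begin{theorem}
\label{thm:extension}
Suppose that each generator in $\Sigma$ is sound, and that its reverse derivative can be evaluated for at most a fixed multiple of its cost. Then every $\Sigma$-program $\psi$ is sound. If $\psi$ has $d$ inputs and $\ell$ outputs, and its run at $x$ costs $s$, then $\Rev[\psi](x,w)$ can be evaluated at cost $O(s+d+\ell)$.
\end{theorem}

\begin{proof}
Scalar gates and wiring are sound by (O1) and the ordinary chain rule, so it remains to check the constructors. Let $c$ be a definable curve in the domain of the program. For $\psi\,;\chi$, the curve $\psi\circ c$ is again definable. Outside a finite set we therefore have
\[ (\chi\circ\psi\circ c)'=\J[\chi](\psi(c))\,(\psi\circ c)'=\J[\chi](\psi(c))\,\J[\psi](c)\,c'. \]
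For a tensor product, apply the hypothesis to the two components of $c$. For branching, (O1) cuts the domain of $c$ into finitely many points and open intervals on which the branch is constant, and we apply the hypothesis on each interval.

The cost bound is that of the usual reverse sweep. We record the run, traverse it backwards, call the reverse derivative of each executed generator once, and add the results into the adjoints of its arguments. \qed
\end{proof}

We need just one new generator. A solver for a symmetric $n\times n$ matrix $X$ returns eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and some orthogonal $U$ with $X=U\diag(\lambda)U^\top$. We call $U$ an \emph{eigenframe}. As the solver's choice of $U$ is arbitrary, we first normalise it.

Let $U_I$ be the $n\times k$ block of columns belonging to one eigenvalue. Apply Gram--Schmidt to the vectors $U_I^\top e_1,\dots,U_I^\top e_n\in\RR^k$, skipping those with zero residual. This gives the columns of an orthogonal $k\times k$ matrix $W$, and we replace $U_I$ by $U_IW$. Doing so for every eigenvalue takes $O(n^3)$ scalar operations.

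Now $U_I$ is an isometry which sends $U_I^\top e_j$ to $\Pi e_j$, where $\Pi$ is the orthogonal projector onto the eigenspace. Hence $U_IW$ is the result of applying Gram--Schmidt to $\Pi e_1,\dots,\Pi e_n$. It follows that the normalised frame depends only on $X$. So does the \emph{pattern} of $X$, by which we mean the multiplicities and the skipped indices. With the pattern of $X$ frozen, normalisation is a straight-line program $N_X$ of length $O(n^3)$, which is smooth near every eigenframe of $X$.

\begin{definition}
The generator $\Eig_n$, of cost $2n^3$, sends $X$ to its normalised eigenframe $U$ and its sorted eigenvalues $\lambda$. Put
\begin{equation}
\label{eq:F}
F_{ij}:=\begin{cases}1/(\lambda_j-\lambda_i)&\text{if }\lambda_i\ne\lambda_j,\\ 0&\text{otherwise,}\end{cases}
\end{equation}
and let $\odot$ be the entrywise product. For symmetric $H$, with $M:=U^\top HU$, we choose
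\[ \J[\Eig_n](X)\,H:=\Big(DN_X(U)\big[U(F\odot M)\big],\ (M_{11},\dots,M_{nn})\Big). \]
\end{definition}

Both $\Eig_n$ and its formal Jacobian are semialgebraic. Running $\Eig_n$ takes one call to any solver and $O(n^3)$ scalar operations.

\begin{proposition}
\label{prop:eig}
$\Eig_n$ is sound, and its reverse derivative costs $O(n^3)$.
\end{proposition}

\begin{proof}
Let $X(t)$ be a definable curve and $(U(t),\lambda(t)):=\Eig_n(X(t))$. There are finitely many patterns. So by (O1), near all but finitely many $t_0$, these curves are $C^1$ and the pattern is constant. Fix such a $t_0$, and there put $\Lambda:=\diag(\lambda)$ and $\Theta:=U^\top U'$. The matrix $\Theta$ is skew-symmetric. Differentiating $X=U\Lambda U^\top$ gives
\[ M:=U^\top X'U=\Lambda'+\Theta\Lambda-\Lambda\Theta. \]
The diagonal entries say $\lambda_i'=M_{ii}$, as required. The others say $M_{ij}=\Theta_{ij}(\lambda_j-\lambda_i)$. Thus $\Theta=F\odot M+\Theta_0$, where $\Theta_0$ is skew-symmetric and block diagonal, with one block for each eigenvalue.

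Since the multiplicities are constant near $t_0$, the matrix
\[ \tilde U(t):=U(t)\exp(-(t-t_0)\Theta_0) \]
is another eigenframe of $X(t)$. Since the whole pattern is constant, we have $N_{X(t_0)}(\tilde U(t))=U(t)$. At $t_0$ we have $\tilde U=U$ and $\tilde U'=U(F\odot M)$, so the chain rule gives the required formula for $U'(t_0)$.

The reverse derivative consists of one reverse sweep through $N_X$, an entrywise product, and a bounded number of matrix products. \qed
\end{proof}

From now on, \emph{program} means $\Sigma$-program for $\Sigma=\{\Eig_n: n\ge1\}$.

\section{Matrix Circuits}
\label{sec:circuits}

We now define the models to be differentiated. We will need their factorisations over two rings. The \emph{dual numbers} are $\DD:=\RR[\eps]/(\eps^2)$. We call $a$ the real part of $a+\eps b$, and order $\DD$ lexicographically. Thus $a+\eps b\ge0$ exactly when $a+tb\ge0$ for all small $t\ge0$.

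\begin{definition}
\label{def:fac}
Let $S$ be $\RR$ or $\DD$, and let $X\in S^{m\times n}$ with $m\ge n$. We consider three types of \textbf{factorisation} over $S$:
\begin{description}
\item[eig.] $X=U\diag(\lambda)U^\top$, for symmetric $X$, with $\lambda_1\ge\dots\ge\lambda_n$;
\item[svd.] $X=U\diag(\sigma)V^\top$, with $\sigma_1\ge\dots\ge\sigma_n\ge0$;
\item[qr.] $X=QT$, with $T$ upper triangular and every $T_{ii}\ge0$.
\end{description}
Each of the \textbf{orthogonal factors} $O\in\{U,V,Q\}$ has $n$ columns and satisfies $O^\top O=I_n$. Given a list $X$ of real matrices and a type for each, $\Fac(X)$ is the set of all lists of their real factors.
\end{definition}

We also keep the library of~\cite{kl}. A \emph{qualified routine} is a bounded-time procedure made of constants, additions, multiplications and tests $h\ge0$, which computes a locally Lipschitz function and has the following property. For all $x,v$ and every tested polynomial $h$, the conditions $h(x+tv)\ge0$ and $h(x)+t\nabla h(x)\cdot v\ge0$ are equivalent for all small $t>0$. Its cost at $x$ is the largest running time attained arbitrarily close to $x$. Examples are ReLU, $\max$, $\min$ and absolute value.

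\begin{definition}
\label{def:circuit}
\textbf{Matrix circuits} are defined inductively. Each denotes a definable, locally Lipschitz map on an open set, and has a cost at each point of that set.
\begin{itemize}
\item Scalar gates, wiring and qualified routines are matrix circuits.
\item Composites and tensor products of matrix circuits are matrix circuits, and their costs add.
\item Fix a list of factorisation types and sizes $m_i\times n_i$. Let $P(z,p)$ be a matrix circuit taking factors $z$ and further inputs $p$, and let $\Omega$ be an open definable set of pairs $(X,p)$. Suppose that
\begin{description}
\item[(B1)] for each $(X,p)\in\Omega$, the value $P(z,p)$ is defined and is the same for all $z\in\Fac(X)$;
\item[(B2)] this common value $G(X,p)$ is locally Lipschitz on $\Omega$.
\end{description}
Then the \textbf{block} `factorise $X$, then run $P$' is a matrix circuit denoting $G$. Its cost at $(X,p)$ is $\sum_i m_in_i^2+\max_{z\in\Fac(X)}\cost(P,(z,p))$.
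\end{itemize}
\end{definition}

Inputs of type eig range over the space of symmetric matrices. Condition (B1) says that the block computes a function, and (B2) is the Lipschitz requirement that~\cite{kl} places on every library function. If a circuit uses no qualified routine of varying running time, its cost does not depend on the input.

\begin{example}
A $1\times1$ QR decomposition writes $x=q\,|x|$ with $q=\pm1$, and both signs are allowed at $x=0$. It is therefore a comparator. Condition (B1) then says that the two outcomes of the comparison give the same value at a tie.
\end{example}

For the usual spectral layers, (B1) is all that one has to check.

\begin{proposition}
\label{prop:lip}
Suppose a block uses only the types eig and svd. Write $O$ for its orthogonal factors and $a$ for its eigenvalues and singular values. Suppose $P=\chi(O,\varphi(a,p))$, where $\varphi$ is any matrix circuit and $\chi$ consists of scalar gates and wiring. Then (B1) implies (B2).
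\end{proposition}

The proof is in Appendix~\ref{app:lip}. It rests on the fact that, by (B1), the effect of rotating two eigenvectors vanishes with the gap between their eigenvalues.

\begin{remark}
Some restriction on $P$ is needed in Proposition~\ref{prop:lip}. For $n=2$, the circuit $\min(\lambda_1-\lambda_2,|U_{11}|)$ satisfies (B1). It takes the values $0$ and $\delta$ at two matrices with spectrum $(\delta,0)$ whose distance is $O(\delta^2)$, so (B2) fails at the origin.
\end{remark}

\section{The Cheap Subgradient Principle}
\label{sec:main}

We are now ready to change the ring. A scalar gate $\varphi$ acts on dual numbers by $\varphi(x+\eps v):=\varphi(x)+\eps D\varphi(x)v$. Such an operation takes $O(1)$ real operations, and so does a comparison in $\DD$. In particular, we can divide by dual numbers with nonzero real part, and take square roots of those with positive real part. The square root preserves their order.

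The same overhead suffices for factorisations. The existence of eigenvalue and singular value decompositions over $\DD$ is known~\cite{gutin}, and the former is first-order perturbation theory~\cite{kato}. Truncated Taylor arithmetic for factorisations also appears in~\cite{algopy}. We give a proof because we need programs, with their costs, that work at every input.

\begin{lemma}
\label{lem:dual}
For each type in Definition~\ref{def:fac} there is a program of cost $O(mn^2)$ which, given any $\hat X=X+\eps H$, computes a factorisation of $\hat X$ over $\DD$.
\end{lemma}

\begin{proof}
\emph{Type qr.} We use Householder elimination. It suffices to find, for any vector $\hat x=x+\eps h\in\DD^k$, an orthogonal matrix $W$ which can be applied in $O(k)$ operations and satisfies $W\hat x=\rho e_1$ with $\rho\ge0$.

If $x\ne0$, put $\rho:=\sqrt{\hat x^\top\hat x}$, choose $s=\pm1$ with $sx_1\ge0$, and put $u:=\hat x+s\rho e_1$. Then $u^\top u=2u^\top\hat x$ has positive real part, and $W:=-s(I-2uu^\top/u^\top u)$ works. If $x=0$ and $h\ne0$, take the real matrix $W$ constructed in the same way from $h$, which gives $\rho=\eps|h|$. If $\hat x=0$, take $W=I$. After $n$ such steps we have $T$, and we form $Q$ by applying the steps in reverse to the first $n$ columns of $I_m$.

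\emph{Type eig.} Compute $(U,\lambda):=\Eig(X)$. For each block $U_I$ belonging to one eigenvalue, call $\Eig$ on $U_I^\top HU_I$, and multiply $U_I$ by the resulting frame. The diagonal blocks of $M:=U^\top HU$ are now diagonal, and their entries $\mu_i$ are sorted within each block. With $F$ as in~\eqref{eq:F}, the matrix $\Theta:=F\odot M$ is skew-symmetric, and
\[ M=\diag(\mu)+\Theta\,\diag(\lambda)-\diag(\lambda)\,\Theta. \]
Hence $U(I+\eps\Theta)$ and $\lambda+\eps\mu$ are factors of $\hat X$. The block sizes sum to $n$, so the total cost is $O(n^3)$.

\emph{Type svd.} By the previous case, write $\hat X^\top\hat X=\hat V\diag(\hat\lambda)\hat V^\top$. The columns $\hat y_j$ of $\hat Y:=\hat X\hat V$ are pairwise orthogonal over $\DD$, and $\hat y_j^\top\hat y_j=\hat\lambda_j$. Since $\hat\lambda$ is sorted, the columns with nonzero real part are the first $r$, for some $r$. The others form a matrix $\eps Y_0$ with $Y_0$ real.

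If $r<n$, multiply the last $n-r$ columns of $\hat V$, and hence of $\hat Y$, by the frame returned by $\Eig(Y_0^\top Y_0)$. The columns of $\hat Y$ remain pairwise orthogonal. In addition, $\hat y_j=\eps y_j$ for $j>r$, where the real vectors $y_j$ are now pairwise orthogonal and have nonincreasing norms.

Compute $\hat Y=\hat QT$ as in the first case, so that $T_{jk}=\hat q_j^\top\hat y_k$. We claim that $T$ is diagonal. Suppose its first $j-1$ rows have no off-diagonal entries. Then $\hat y_j=T_{jj}\hat q_j$, and there are two cases.
\begin{itemize}
\item If $j\le r$, then $T_{jj}=\hat\lambda_j^{1/2}$ is invertible. For $k>j$ we have $T_{jj}T_{jk}=\hat y_j^\top\hat y_k=0$, so $T_{jk}=0$.
\item If $j>r$, then $T_{jk}=\eps\,q_j^\top y_k$ for $k\ge j$, where $q_j$ is the real part of $\hat q_j$. Since $T_{jj}\ge0$, we get $y_j=|y_j|\,q_j$ and $T_{jj}=\eps|y_j|$. Let $k>j$. If $y_j\ne0$ then $q_j^\top y_k=0$, and if $y_j=0$ then $y_k=0$. Either way $T_{jk}=0$.
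\end{itemize}
This proves the claim, and shows that the diagonal is sorted. Thus $\hat X=\hat QT\hat V^\top$ is the required factorisation. \qed
\end{proof}

Given a matrix circuit $f$, let $\T[f]$ be the program which runs $f$ over $\DD$. It performs every scalar operation and test in $\DD$, and every factorisation by Lemma~\ref{lem:dual}.

\begin{proposition}
\label{prop:forward}
There is an absolute constant $\kappa$ such that, for every matrix circuit $f$, every $x$ in its domain and every $v$, the program $\T[f]$ is defined at $x+\eps v$, costs at most $\kappa\cdot\cost(f,x)$, and returns $f(x)+\eps f'(x;v)$.
\end{proposition}

\begin{proof}
Choose $\kappa$ large enough for scalar gates, tests and Lemma~\ref{lem:dual}. We proceed by induction on $f$. Scalar gates, wiring and tensor products are immediate.

A qualified routine $\varphi$, run at $x+\eps v$, follows the branch that it takes at $x+tv$ for all small $t>0$. Let $b$ be the polynomial computed on that branch. The run returns $b(x)+\eps\nabla b(x)\cdot v$. This is the required value, because $\varphi(x+tv)=b(x+tv)$ for small $t>0$ and $\varphi$ is continuous. The branch is taken arbitrarily close to $x$, so the cost bound holds too.

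For a composite $f\,;g$, the Lipschitz property of $g$ gives
\[ g(f(x+tv))=g\big(f(x)+tf'(x;v)\big)+o(t). \]
Its directional derivative is therefore $g'(f(x);f'(x;v))$, and the costs add.

Finally, consider a block denoting $G$, at the input $(X+\eps H,\,p+\eps\dot p)$. Let $z+\eps\dot z$ be the factors computed by Lemma~\ref{lem:dual}. Taking real parts shows that $z\in\Fac(X)$. We realise the dual factors as a curve $z(t)$ of real factors. An orthogonal factor $O+\eps\dot O$ satisfies $O^\top\dot O+\dot O^\top O=0$, so
\[ O(t):=(O+t\dot O)\,(I+t^2\dot O^\top\dot O)^{-1/2} \]
has orthonormal columns. Diagonal and triangular factors move along the straight line given by their $\eps$-part. By the definition of the order on $\DD$, they satisfy the required inequalities for all small $t\ge0$.

Thus $z(t)=z+t\dot z+o(t)$, and $z(t)\in\Fac(X_t)$, where $X_t$ is obtained by multiplying the factors together. Since the dual factors multiply to $X+\eps H$, we have $X_t=X+tH+o(t)$. As $\Omega$ is open, it contains $(X_t,p+t\dot p)$ for small $t$. Then
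\begin{align*}
G(X+tH,\,p+t\dot p)&=G(X_t,\,p+t\dot p)+o(t)&&\text{by (B2)}\\
&=P(z(t),\,p+t\dot p)+o(t)&&\text{by (B1)}\\
&=P(z,p)+t\,P'\big((z,p);(\dot z,\dot p)\big)+o(t),
\end{align*}
where the last step uses that $P$ is locally Lipschitz. By the inductive hypothesis for $P$, the program returns the required value. It runs $\T[P]$ only once, so the cost bound holds with the same $\kappa$. \qed
\end{proof}

\begin{remark}
The factors $z$ need not be limits of factors of $X+tH$. Take $X=\diag(1,0,0)$, and let $H$ have ones in positions $(1,2),(1,3),(2,1),(3,1)$ and zeros elsewhere. The last two eigenvectors of $X+tH$ tend, up to sign, to $(e_2\mp e_3)/\sqrt2$, because of a splitting of order $t^2$. Our program picks $e_2$ and $e_3$. Condition (B2) lets us replace the input curve by a tangent one for which this choice is right. For this reason blocks need no constraint qualification beyond (B1) and (B2).
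\end{remark}

Our algorithm is now short. Given $f$, $x$, a direction $v$ and a vector $w$ of output weights:
\begin{enumerate}
\item Run $\T[f]$ at $x+\eps v$, regarded as a real program with inputs $(x,v)$. The real part of the output is $f(x)$.
\item Evaluate $\Rev[\T[f]]$, with weights $w$ on the $\eps$-part of the output and $0$ on its real part. Return the component $g$ belonging to $v$.
\end{enumerate}

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $f$ be a matrix circuit with $d$ inputs and $\ell$ outputs, and let $x$ be any point of its domain. For every $v$ and $w$, the algorithm costs at most $C\,(\cost(f,x)+d+\ell)$. For almost every $v$, and every $w$, it returns
\[ g=\Big(\lim_{t\downarrow0}Df(x+tv)\Big)^{\!\top}w. \]
In particular, if $\ell=1$, $w=1$ and $v$ is standard Gaussian, then $g\in\partial f(x)$ with probability one.
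\end{theorem}

\begin{proof}
By Theorem~\ref{thm:extension} and Proposition~\ref{prop:eig}, the program $\T[f]$ is sound. Let $\J(v)$ be the submatrix of its formal Jacobian at $(x,v)$ which belongs to the input $v$ and the $\eps$-part of the output, so that $g=\J(v)^\top w$. By Proposition~\ref{prop:forward}, this part of the output is $f'(x;v)$. Restricting Definition~\ref{def:sound} to curves $t\mapsto(x,c(t))$ shows that $\J$ is sound for $f'(x;\cdot)$. The formula for $g$ now follows from Theorem~\ref{thm:limit}. The cost bound follows from Proposition~\ref{prop:forward} and Theorem~\ref{thm:extension}. \qed
\end{proof}

\begin{remark}
Finitely many random bits suffice. The pairs $(x,v)$ at which the formula fails form a definable set whose fibres over $x$ have measure zero. By (O3), each fibre is a union of at most $N_f$ cells of measure zero, where $N_f$ depends only on $f$. Each such cell contains at most $K^{d-1}$ points of $\{1,\dots,K\}^d$. A direction drawn uniformly from this grid therefore fails with probability at most $N_f/K$, at every $x$.
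\end{remark}

\begin{remark}
\label{rem:border}
One might hope to impose (B1) and (B2) only on the model as a whole. To see the difficulty, suppose a polynomial circuit of size $s$ computes $h(t,y)=t^k\gamma(t,y)$, where $\gamma$ is a polynomial and $k\ge1$. Let $(q_1,q_2)^\top$ be the orthogonal factor in a QR decomposition of the column $(t^k,h)^\top$. Whichever factor is returned, and also at $t=0$,
\[ t\,q_1q_2=\frac{t\gamma}{1+\gamma^2},\qquad t\,q_1^2=\frac{t}{1+\gamma^2}. \]
Both functions are smooth, and the ratio of their $t$-derivatives at $t=0$ is $\gamma(0,y)$. A cheap principle for such models would therefore evaluate $\gamma(0,y)$ exactly at cost $O(s+\log k)$. This is the passage from approximate to exact algebraic computation~\cite{burg}, for which the general methods known to us lose a factor polynomial in $k$.
\end{remark}

\section{Matrix Circuits in Machine Learning: Case Studies}
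\label{sec:cases}

We now look at some models covered by Theorem~\ref{thm:main}, and compare the algorithm with ordinary backpropagation.

\paragraph{Eigenvalues}
The sorted eigenvalues form a block by Proposition~\ref{prop:lip}. Even this case goes wrong under the usual rule, which assigns to $\lambda_i$ the gradient $u_iu_i^\top$. On $2\times2$ matrices the function $\lambda_1(X)+\lambda_2(-X)$ is identically zero. If the solver returns $U=I$ at the origin, backpropagation reports the gradient $\diag(1,-1)$. In our algorithm the two calls take their frames from $H$ and $-H$, and the contributions cancel.

\paragraph{Spectral Layers}
A layer $X\mapsto U\diag(\varphi(\lambda_1),\dots,\varphi(\lambda_n))U^\top$ satisfies (B1) for any scalar circuit $\varphi$, and so is a block. This includes eigenvalue rectification~\cite{spdnet} and projection onto the positive semidefinite cone. On positive definite matrices it includes the logarithm, the square root and whitening.

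Frameworks usually differentiate such code through a \emph{backward rule} for the eigensolver. By this we mean a measurable, possibly randomised procedure which picks factors $(U,\lambda)$ without seeing the rest of the circuit. It later receives the partial gradients $\bar U,\bar\lambda$ of the output, and returns a matrix $\bar X$. The regularisations of~\cite{kasim,liao,wang} have this form. Every such rule fails, already on linear functions.

\begin{proposition}
Let $B$ be standard Gaussian in the space of symmetric $n\times n$ matrices, and consider the block $X\mapsto\langle B,U\diag(\lambda)U^\top\rangle$, whose gradient is $B$. At $X=0$, every backward rule satisfies
\[ \mathbb{E}\,|\bar X-B|^2\ \ge\ \frac{n-1}{n+1}\ \mathbb{E}\,|B|^2. \]
\end{proposition}

\begin{proof}
Since $\lambda=0$, we have $\bar U=2BU\diag(\lambda)=0$, while $\bar\lambda$ is the diagonal of $U^\top BU$. Condition on $U$ and on the rule's randomness. The matrix $U^\top BU$ is still standard Gaussian, so its off-diagonal part is independent of everything the rule receives. This part has mean zero and dimension $n(n-1)/2$, out of a total of $n(n+1)/2$. \qed
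\end{proof}

The dual numbers supply the missing information. For this block at the origin, $\T[f]$ diagonalises $H$ and has $\eps$-part $\langle B,H\rangle$, from which the reverse sweep recovers $B$.

\paragraph{Low-Rank Methods}
By Proposition~\ref{prop:lip}, the nuclear norm and the Ky Fan norms are blocks on all matrices. So is singular value thresholding~\cite{svt}, with a learnable threshold $\tau>0$. The best rank-$k$ approximation is a block on the set $\sigma_k>\sigma_{k+1}$, whatever ties occur on either side of that gap.

Note that the random direction need not remove degeneracy. In the nuclear norm of $ab^\top$, the matrix has rank at most one for all vectors $a$ and $b$. At $a=0$ and $b\ne0$, with direction $(\dot a,\dot b)$, our algorithm nevertheless returns the limiting gradient $(|b|\,\dot a/|\dot a|,\,0)$ almost surely. Here we rely on soundness holding along curves that stay inside a degenerate set.

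\paragraph{Nested Factorisations and Volumes}
The generalised eigenvalues of a pair $(A,B)$, with $B$ positive definite, arise in discriminant analysis. They can be computed by factorising $B=U\diag(\lambda)U^\top$, setting $W:=U\diag(\lambda)^{-1/2}$, and taking the eigenvalues of $W^\top AW$. Here a discontinuous frame is fed to a second eigensolver. Since $W^\top AW$ is orthogonally similar to $B^{-1/2}AB^{-1/2}$, conditions (B1) and (B2) hold, and both spectra may be degenerate at once.

Similarly, the volume spanned by the columns of $X=QT$ is $\prod_iT_{ii}$. It equals the norm of the exterior product of the columns, which is locally Lipschitz. It is therefore a block on all matrices, including those of deficient rank.

\section{Conclusions and Future Work}

We have shown that the cheap subgradient principle extends to symmetric eigendecompositions, singular value decompositions and QR decompositions, as conjectured in~\cite{kl}. Changing the ring to $\DD$ turns a matrix circuit into a program for its directional derivative, and one new generator makes every such program soundly differentiable.

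On the practical side, our results concern exact arithmetic with exact tests for equality. We have not addressed rounding, which is the subject of a separate question in~\cite{kl}, and we have not tried to optimise the constant $C$.

On the theoretical side, we leave two cases open. The first is the Schur decomposition of a nonsymmetric matrix. Lemma~\ref{lem:dual} fails there, because the characteristic polynomial $\lambda^2-\eps$ of $\left(\begin{smallmatrix}0&1\\ \eps&0\end{smallmatrix}\right)$ has no root in $\DD$. A ring containing roots of $\eps$ would be needed, and it is unclear whether the overhead can remain constant. The second is that of models which are Lipschitz only as a whole, as in Remark~\ref{rem:border}.

\appendix

\section{Proof of the Lipschitz Criterion}
\label{app:lip}

Here we prove Proposition~\ref{prop:lip}. Write $O\cdot a$ for the matrix, or list of matrices, with factors $(O,a)$. Call $a$ \emph{admissible} if it satisfies the inequalities of Definition~\ref{def:fac}. For fixed $O$, the map $a\mapsto O\cdot a$ is a linear isometry. By the inequalities of Hoffman--Wielandt and Mirsky~\cite{bhatia}, the map sending a matrix to its sorted eigenvalues or singular values is $1$-Lipschitz.

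We first split a motion of the orthogonal factors into rotations, each of which becomes invisible when a certain gap closes.

\begin{lemma}
\label{lem:motions}
Let $X(s)=O(s)\cdot a(s)$ be a curve of factorisations of type eig or svd with $n$ columns. At any point where $O$ and $a$ are differentiable, we can write $O'=\sum_k\theta_k\xi_k$ with at most $n^2$ terms and $|\xi_k|\le2$. Each $\xi_k$ is the velocity at $r=0$ of a curve $O_k(r)$ of orthogonal factors through $O$, and has a \emph{gap} $\alpha_k\ge0$ such that
\begin{enumerate}
\item $|\theta_k|\,\alpha_k\le|X'|$;
\item there is an admissible $b$ with $|b-a|\le\sqrt n\,\alpha_k$ for which $O_k(r)\cdot b$ does not depend on $r$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i<j$ put $E_{ij}:=e_je_i^\top-e_ie_j^\top$. In type eig, $U^\top U'$ is skew-symmetric, so $U'$ is a combination of the velocities of the rotations $U\exp(rE_{ij})$. Such a rotation moves $X$ with velocity $(a_i-a_j)(u_iu_j^\top+u_ju_i^\top)$, and its gap is $a_i-a_j$.

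In type svd, write $U^\top U'=A+B$ and $V^\top V'=A-B$ with $A,B$ skew-symmetric. Let the $i$th column of $(I-UU^\top)U'$, when nonzero, be a multiple of the unit vector $w_i$. Expanding $A$ and $B$ in the $E_{ij}$ expresses $(U',V')$ through the following motions.
\[
\begin{array}{l|l|l}
\text{motion}&\text{velocity of }X&\text{gap}\\ \hline
(Ue^{rE_{ij}},\,Ve^{rE_{ij}})&(a_i-a_j)(u_jv_i^\top+u_iv_j^\top)&a_i-a_j\\
(Ue^{rE_{ij}},\,Ve^{-rE_{ij}})&(a_i+a_j)(u_jv_i^\top-u_iv_j^\top)&a_i+a_j\\
u_i\mapsto u_i\cos r+w_i\sin r&a_i\,w_iv_i^\top&a_i
\end{array}
\]
In both types, the velocities of $X$ are orthogonal to each other and to $O\cdot a'$, and each has norm at least its gap. This proves the first claim.

For the second, if the gap is $a_i-a_j$, obtain $b$ by replacing $a_i,\dots,a_j$ with $a_j$. If it is $a_i+a_j$ or $a_i$, replace $a_i,\dots,a_n$ with $0$. No entry changes by more than the gap, $b$ is admissible, and the motion fixes $O\cdot b$. \qed
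\end{proof}

\begin{proof}[of Proposition~\ref{prop:lip}]
We may assume that $P$ has a single output. First, $G$ is continuous. Indeed, along any convergent sequence in $\Omega$ the values $a$ converge. By compactness, any choice of orthogonal factors has a subsequence converging to orthogonal factors of the limit. Continuity of $P$ and (B1) then give the claim.

Fix a point of $\Omega$, and choose $\rho\le1$ so that the closed ball $B_{2\rho}$ around it lies in $\Omega$. The set $\mathcal K$ of triples $(O,a,p)$ with $O$ orthogonal, $a$ admissible and $(O\cdot a,p)\in B_{2\rho}$ is compact. By (B1) it lies in the domain of $P$. Since $\chi$ is smooth, the partial gradient
\[ \Gamma(O,a,p):=\nabla_O\chi(O,\varphi(a,p)) \]
is locally Lipschitz. So for some $L$ it is bounded by $L$ and $L$-Lipschitz on $\mathcal K$.

Let $(X(s),p(s))$ be a unit-speed segment in $B_\rho$, and choose factors $(O(s),a(s))$ definably by (O2). By (O1), outside a finite set,
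\[ \frac{d}{ds}G(X(s),p(s))=\langle\Gamma(O,a,p),O'\rangle+D_2\chi\,\frac{d}{ds}\varphi(a(s),p(s)), \]
where $D_2\chi$ is the derivative of $\chi$ in its second argument. The last term is bounded independently of the segment, because $\mathcal K$ is compact, $\varphi$ is locally Lipschitz, and $a$ is $1$-Lipschitz in $X$.

For the first term, apply Lemma~\ref{lem:motions} to each factorisation of the block, and consider one motion $\xi_k$. If $\sqrt n\,\alpha_k\le\rho$, then $(O,b,p)\in\mathcal K$. By (B1), the value $P(O_k(r),b,p)$ does not depend on $r$, so $\langle\Gamma(O,b,p),\xi_k\rangle=0$. Hence
\[ |\langle\Gamma(O,a,p),\xi_k\rangle|\le2L|a-b|\le2L\sqrt n\,\alpha_k. \]
If instead $\sqrt n\,\alpha_k>\rho$, the left-hand side is at most $2L\le2L\sqrt n\,\alpha_k/\rho$. Since $|\theta_k|\alpha_k\le1$, in both cases the motion contributes at most $2L\sqrt n/\rho$.

So $G$ is continuous, and along every segment in $B_\rho$ its derivative is uniformly bounded outside a finite set. It is therefore Lipschitz on $B_\rho$. \qed
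\end{proof}

\end{document}
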